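# The Risk Bound for Directional Sequential Design: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan, Liu, Grigas and Shen proposed a sequential design that favors experiments on which the surviving predictors point in different directions. Their main theorem bounds the excess decision risk at all times. It assumes finitely many designs and predictors, bounded costs, a polytope as the feasible region, and a directional margin condition. We prove this theorem in three short steps, under the same assumptions and with a smaller constant. A connectedness argument replaces the Lipschitz theory of the optimization oracle. A single one-sided inequality then keeps the optimal predictor in the confidence set and bounds the risk of the output. The only probabilistic tools are Markov's inequality and a union bound.

## 1 Introduction

A sequential design decides which label to acquire next in light of the labels already seen. In decision-focused learning, the labels are cost vectors of an optimization problem, and a predictor is judged by the decisions it induces [3]. A linear program depends only on the direction of its cost vector. Wan, Liu, Grigas and Shen [1, 2] therefore sample designs according to directional disagreement, and they state an excess risk bound of order $\tilde O(1/\sqrt T)$ for the resulting algorithm.

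The established route to such a bound has two parts. The geometric part is a Lipschitz-like property of the optimization oracle [4]. The probabilistic part is the analysis of importance-weighted active learning [5], which controls all pairs of surviving predictors.

Less is needed. Under the margin condition, two predictors that make different decisions at a design force that design to be sampled with probability at least a fixed constant. It then suffices to compare the current empirical minimizer with one optimal predictor. In the setting of Section 1.1, and under the margin condition, this note contributes the following.

- We prove the main theorem of [1] without the strength property, the formula for the distance to degeneracy, or a quoted concentration inequality.
- We obtain the survival of the optimal predictor and the risk bound from one inequality, whose left side is a sum of two nonnegative terms.
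- As by-products, we remove the $\log T$ from the bound and recover the stopping-time comparison of [1] under a suboptimality gap, for the $\ell_2$ benchmark specified in Section 2.1. These results are not used in the main proof.

### 1.1 Decision-focused Sequential Design

The design pool $\mathcal X$ is finite, with known probability mass function $\mu$. An experiment at $x$ returns a fresh draw of the cost vector $c\in\mathcal C\subseteq\mathbb R^d$ from its conditional law given $x$. Norms are Euclidean, and $\rho(\mathcal C)=\sup_{c\in\mathcal C}\|c\|$ is finite.

The feasible region $\mathcal S$ is a polytope of diameter $\Delta(\mathcal S)$. Let $w^*(c)$ minimize $c^\top w$ over $\mathcal S$, with a fixed tie-breaking rule. A cost vector is *degenerate* if it has more than one minimizer, and $\nu_{\mathcal S}(c)$ is the distance from $c$ to the set of degenerate vectors. The SPO loss and risk are

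$$\ell_{\rm SPO}(\hat c,c)=c^\top w^*(\hat c)-c^\top w^*(c),\qquad R_{\rm SPO}(h)=\mathbb E\,\ell_{\rm SPO}(h(x),c).$$

The class $\mathcal H$ is a finite set of predictors $h:\mathcal X\to\mathbb R^d\setminus\{0\}$. Let $\mathcal H^*$ be its set of risk minimizers, and fix $h^*\in\mathcal H^*$. Let $\omega$ be the supremum of $\ell_{\rm SPO}(h(x),c)$ over $h\in\mathcal H$, $x\in\mathcal X$ and $c\in\mathcal C$. Finally, put

$$u_h(x)=\frac{h(x)}{\|h(x)\|},\qquad \gamma=\sum_{x\in\mathcal X}\max_{h,h'\in\mathcal H}\|u_h(x)-u_{h'}(x)\|.$$

### 1.2 Related Work

*Decision-focused learning.* El Balghiti et al. [4] introduced the distance to degeneracy. They derive a Lipschitz-like property from a strength property, which they verify separately for polytopes. This is the condition invoked in [1]. We need only the known fact that decisions are constant on a ball avoiding the degenerate vectors, which also underlies the method of Liu et al. [6]. We prove the form we use directly.

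*Importance-weighted sampling.* The closest earlier argument is Theorem 2 of Beygelzimer, Dasgupta and Langford [5], which is reused in [7]. It applies Azuma's inequality in both directions to every pair of surviving predictors. It then uses that estimate twice: first to retain $h^*$, and then, together with the elimination slack, to bound the risk. We owe to [5] the use of loss differences and the induction that retains $h^*$. Lower bounds on sampling probabilities in a disagreement region appear in [8], and our exponential-moment computation is the classical one (see [9]).

The workshop paper [1] prints no proofs, and we have not examined the proofs in its long version [2]. Our comparison is therefore with the argument assembled from [4] and [5], the works on which [1] builds.

## 2 Algorithm and Performance Guarantees

### 2.1 Algorithm: Importance-Weighted Sequential Design

> **Algorithm 1** (from [1, 2]). Given $r_0\ge0$, set $H_0=\mathcal H$ and $r_t=r_0\sqrt{\log_2(2t)/t}$ for $t\geq 1$. In round $t=1,2,\dots$:
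>
> 1. Compute $p_t(x)=\max_{h,h'\in H_{t-1}}\|u_h(x)-u_{h'}(x)\|$. Stop if $p_t\equiv0$.
> 2. Draw $x_t$ from $\pi_t(x)=p_t(x)/\sum_{x'}p_t(x')$ and observe $c_t$.
> 3. Choose $h_t\in H_{t-1}$ minimizing
> $$\hat\ell^t(h)=\frac1t\sum_{s\le t}\frac{\mu(x_s)}{\pi_s(x_s)}\,\ell_{\rm SPO}(h(x_s),c_s).$$
> 4. Set $H_t=\{h\in H_{t-1}:\hat\ell^t(h)\le\hat\ell^t(h_t)+r_t\}$.

If the algorithm stops in round $t$, then for $T\ge t$ we set $H_T=H_{t-1}$ and let $h_T$ be any member of this set.

Some notation in [1] needs interpretation. The definition of $\gamma$ and the initialization $H_0=\mathcal H$ are taken from [2]. The scores in round $t$ use $H_{t-1}$, the latest set available. The printed recursion for the slack is undefined at $t=0$, so we start it at $r_1=r_0$. It then telescopes to the formula above.

**Assumption 1 (Directional Margin Condition).** There is $\eta>0$ such that $\nu_{\mathcal S}(h(x))\ge\eta\|h(x)\|$ for all $h\in\mathcal H$ and $x\in\mathcal X$.

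**Theorem 1 (Risk Bound).** *Suppose Assumption 1 holds. Let $\delta\in(0,1]$, $L=\Delta(\mathcal S)\rho(\mathcal C)/(2\eta)$, and $r_0\ge2\gamma L\sqrt{\ln(2|\mathcal H|/\delta)}$. With probability at least $1-\delta$, for all $T\ge1$ we have $h^*\in H_T$ and*

$$R_{\rm SPO}(h_T)-R_{\rm SPO}(h^*)\le\varepsilon_T:=2\gamma L\sqrt{\frac{\ln(2T^2|\mathcal H|/\delta)}{T}}\le4\gamma L\sqrt{\frac{\ln(2T|\mathcal H|/\delta)}{T}}.\tag{1}$$

The last expression is the bound in Theorem 1 of [1]. The choice made there, $r_0=\max\{2\omega,\,2\gamma L\sqrt{\ln(2|\mathcal H|/\delta)}\}$, satisfies our condition. The theorem is proved in Section 2.2, and the next two results are proved in the Appendix.

**Corollary 1 (No logarithm in $T$).** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$, for all $T\ge1$,*

$$R_{\rm SPO}(h_T)-R_{\rm SPO}(h^*)\le2\gamma L\sqrt{\ln(6|\mathcal H|/\delta)/T}.$$

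Say that an instance has *gap* $\alpha>0$ if every $h\notin\mathcal H^*$ has excess risk at least $\alpha$. The decision-blind benchmark is not written out in [1]. We take it to be Algorithm 1 with the same slacks and with $p_t(x)=\max_{h,h'\in H_{t-1}}\|h(x)-h'(x)\|$, the metric called decision-blind in [2].

**Theorem 2 (Comparison with the decision-blind design).**

1. *Assume the hypotheses of Theorem 1 and gap $\alpha$. With probability at least $1-\delta$, Algorithm 1 has $H_T\subseteq\mathcal H^*$ for every $T$ with $r_T<\alpha/2$, and hence for all large $T$.*
2. *For every $\alpha>0$ and $\delta\in(0,1]$, there is an instance with gap $\alpha$, satisfying Assumption 1, on which the decision-blind design with the $r_0$ of [1] keeps a suboptimal predictor in every $H_T$ with probability at least $1/6$.*

### 2.2 Proof of the Risk Bound

Write $B=\gamma L$ and $g(h)=R_{\rm SPO}(h)-R_{\rm SPO}(h^*)\ge0$. If $|\mathcal H|=1$ or $B=0$, all predictors have identical losses and there is nothing to prove. Otherwise $a:=\ln(2|\mathcal H|/\delta)\ge2\ln2$, so $a\log_2(2t)\ge a+2\ln t$. This gives $r_t\ge\varepsilon_t$. The second inequality in (1) follows from $a+2\ln T\le2(a+\ln T)$.

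Let $\mathcal F_t$ be the history through round $t$. For a fixed $h\in\mathcal H$, let $A_t=A_t(h)$ be the event that the algorithm runs experiment $t$ and $h,h^*\in H_{t-1}$. Then $A_t\in\mathcal F_{t-1}$, and these events decrease with $t$.

**Step 1: Different decisions force frequent sampling.** The degenerate vectors form a cone, so each normalized prediction is at distance at least $\eta$ from them. Suppose $\|u_h(x)-u_{h^*}(x)\|<2\eta$. Every point of the segment joining these two vectors is closer than $\eta$ to an endpoint, so it has a unique optimal vertex. A vertex that strictly beats the finitely many others still does so after a small change of cost. Thus $w^*$ is locally constant on the segment, hence constant, and $h,h^*$ make the same decision at $x$.

Since $\sum_xp_t(x)\le\gamma$, it follows that on $A_t$,

$$w^*(h(x))\ne w^*(h^*(x))\quad\Longrightarrow\quad\pi_t(x)\ge2\eta/\gamma.\tag{2}$$

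The weighted loss of $h^*$ minus that of $h$ in round $t$ is

$$D_t=\frac{\mu(x_t)}{\pi_t(x_t)}\,c_t^\top\big(w^*(h^*(x_t))-w^*(h(x_t))\big).$$

On $A_t$ we have

$$|D_t|\le\frac{\gamma}{2\eta}\rho(\mathcal C)\Delta(\mathcal S)=B,\qquad\mathbb E[D_t\mid\mathcal F_{t-1}]=-g(h).\tag{3}$$

The bound follows from (2). In the expectation the factor $\pi_t(x)$ cancels, and by (2) designs with $\pi_t(x)=0$ contribute nothing to $g(h)$.

**Step 2: One exponential moment.** Define

$$G_t(h)=\big[\hat\ell^t(h^*)-\hat\ell^t(h)\big]+g(h)=\frac1t\sum_{s\le t}\big(D_s+g(h)\big).$$

Fix $0\le\lambda\le1/B$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (3) gives on $A_t$

$$\mathbb E[e^{\lambda D_t}\mid\mathcal F_{t-1}]\le1-\lambda g(h)+\lambda^2B^2\le e^{-\lambda g(h)+\lambda^2B^2}.$$

Put $Z_0=1$. Let $Z_t=\exp(\lambda tG_t(h)-\lambda^2B^2t)$ on $A_t$, and $Z_t=0$ elsewhere. Because the events $A_t\in\mathcal F_{t-1}$ decrease, the last display gives

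$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le Z_{t-1},\qquad\text{so}\qquad\mathbb EZ_t\le1.\tag{4}$$

If $\varepsilon_t\le2B$, Markov's inequality with $\lambda=\varepsilon_t/(2B^2)$ yields

$$\mathbb P\big(A_t(h)\cap\{G_t(h)>\varepsilon_t\}\big)\le e^{-t\varepsilon_t^2/(4B^2)}=\frac{\delta}{2|\mathcal H|t^2}.\tag{5}$$

If $\varepsilon_t>2B$, the event in (5) is empty, since (3) gives $G_t(h)\le2B$ on $A_t$. As $\sum_t t^{-2}<5/3$, the union of these events over all $h$ and $t$ has probability less than $5\delta/6$. We work outside this union.

**Step 3: One inequality gives both conclusions.** Suppose $h^*\in H_{t-1}$, as is true for $t=1$. If experiment $t$ is run, then $A_t(h_t)$ holds, so

$$\underbrace{\hat\ell^t(h^*)-\hat\ell^t(h_t)}_{\ge0}\;+\;\underbrace{R_{\rm SPO}(h_t)-R_{\rm SPO}(h^*)}_{\ge0}\;\le\;\varepsilon_t.\tag{6}$$

The first term is at most $\varepsilon_t\le r_t$, so $h^*\in H_t$. The second is at most $\varepsilon_t$, which is (1). If the algorithm stops instead, every member of $H_{t-1}$ has the same directions as $h^*$, so all later outputs are optimal. Induction on $t$ completes the proof. $\square$

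**Remark.** Inequality (6) keeps the slack out of the risk bound. The usual final step in [5] bounds the risk by the slack plus a deviation term. Here $Tr_T^2$ contains the *product* of $\ln(2|\mathcal H|/\delta)$ and $\log_2(2T)$, so that step would not give (1) when both factors are large.

**Conclusion.** For finite design pools and hypothesis classes under the directional margin condition, the risk bound of [1] follows from the sampling bound (2), the moment bound (4), and inequality (6). The feasible region enters only through its diameter and the local constancy of a unique optimal vertex.

## Appendix: Proofs of the Further Results

We keep the notation of Section 2.2 and exclude the same trivial cases. Outside the events in (5), every predictor remaining after the algorithm stops is optimal. For the upper bounds, we therefore consider only rounds in which an experiment is run.

**Proof of Corollary 1.** Ville's inequality (see [9]) states that a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists t:Z_t\ge b)\le1/b$ for every $b>0$.

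For each $h$ with $g(h)>0$, apply it to (4) with $b=6|\mathcal H|/\delta$ and $\lambda=g(h)/(2B^2)$. This $\lambda$ is admissible because $g(h)\le B$ by (3). The new exceptional events have total probability at most $\delta/6$, and those in (5) have total probability less than $5\delta/6$.

Outside all of them, suppose $h_T=h$ with $g(h)>0$. Then $A_T(h)$ holds and $G_T(h)\ge g(h)$, so

$$e^{Tg(h)^2/(4B^2)}\le Z_T<6|\mathcal H|/\delta.$$

Taking logarithms proves the claim. $\square$

**Proof of Theorem 2.** For part 1, work outside the events in (5) and let $h\in H_T$. Then $A_T(h)$ holds, and

$$g(h)\le\varepsilon_T+\hat\ell^T(h)-\hat\ell^T(h^*)\le\varepsilon_T+\hat\ell^T(h)-\hat\ell^T(h_T)\le2r_T.$$

If $2r_T<\alpha$, the gap forces $h\in\mathcal H^*$.

For part 2, let $\sigma=6\alpha$, $\mathcal S=[0,1]$, $\mathcal C=[-\sigma,\sigma]$, and let $\mu$ be uniform on two designs $x,x'$. At either design, $c=\sigma$ with probability $2/3$ and $c=-\sigma$ otherwise. For $\theta\in(0,1)$, let $\mathcal H=\{h^*,h\}$, where

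$$h^*(x)=\theta\sigma,\qquad h(x)=-\theta\sigma,\qquad h^*(x')=\sigma/2,\qquad h(x')=\sigma.$$

The predictors make different decisions only at $x$, and $g(h)=\sigma/6=\alpha$. We have $\eta=1$, $\gamma=2$, $L=\sigma/2$ and $\omega=\sigma$, so $r_0$ does not depend on $\theta$.

While both predictors survive, the decision-blind design samples $x$ with probability $q=4\theta/(1+4\theta)$. Choose $\theta$ so small that

$$r_0\sqrt{(2/q)\log_2(4/q)}<\sigma/(2q).$$

Let $\tau$ be the first time $x$ is sampled. Before $\tau$ the empirical losses coincide, so both predictors survive. Hence $\mathbb E\tau=1/q$, and $\mathbb P(\tau\le2/q)\ge1/2$. Independently of $\tau$, we have $c_\tau=-\sigma$ with probability $1/3$. When both events occur,

$$\tau\big(\hat\ell^\tau(h^*)-\hat\ell^\tau(h)\big)=\frac{\sigma}{2q}>r_0\sqrt{\tau\log_2(2\tau)}=\tau r_\tau.$$

Then $H_\tau=\{h\}$, so $h$ belongs to every $H_T$. This happens with probability at least $1/6$. $\square$
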